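\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\S{\mathbb{S}}
\def\hh{\mathcal{H}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Solutions of the Helmholtz equation with the same modulus]{Uniqueness and ambiguities in phase retrieval for the Helmholtz equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study pairs of solutions of $\Delta u+u=0$ that have the same modulus on a domain of $\R^d$. For $d=2$ we find all of them: apart from constant phase factors and conjugation, they come from separation of variables. This corrects a theorem of Jaming and P\'erez-Esteva. In every dimension, an open dense set of solutions has only the trivial ambiguities. For a Herglotz function whose density lies in $H^s$, $s>1/2$, and does not have even modulus, every other ambiguity is the conjugation of a polynomial factor. For $d=3$ it is the reversal of a vortex, apart from countably many finite dimensional families. We show that such exceptions exist, and that none has a smooth density vanishing on an open set.
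\end{abstract}

\maketitle

\section{Introduction}

Optical detectors record the intensity of a wave and lose its phase. Phase retrieval asks how much of the lost information can be recovered from what is known about the wave in advance; see \cite{GKR} for a survey. We are interested in uniqueness when the wave is known to be monochromatic, so that it solves
$$
\Delta u+u=0\leqno(H)
$$
on a domain (a connected open set) $\Omega\subset\R^d$, $d\geq2$.

A \emph{partner} of a solution $u$ is a solution $v$ with $|v|=|u|$ on $\Omega$. We write $v\sim u$, and call the two functions \emph{equivalent}, if $v=cu$ or $v=c\bar u$ with $|c|=1$. We say that $u$ is \emph{determined} if it is equivalent to all its partners.

\medskip

\noindent{\bf Problem.} {\sl Which solutions of $(H)$ are determined, and what are the partners of the others?}

\medskip

Jaming and P\'erez-Esteva \cite{JPE} asked whether every solution is determined. Their main theorem states that $|u|=|v|$ implies $v\sim u$ in four cases: $u$ and $v$ are real, $u$ and $v$ are zonal, $u$ has non-zero mean, or $d=2$. The last two cases do not hold as stated. The plane waves $e^{ix\cdot\xi}$, $|\xi|=1$, all have modulus one, and their means over small spheres do not vanish. The argument in \cite[Section 2.3]{JPE} relies on the linear independence of products of Bessel functions, but the three-term recurrence gives
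$$
(\nu+1)J_{\nu+1}(J_{\nu-1}+J_{\nu+1})=\nu J_\nu(J_\nu+J_{\nu+2}).
$$
The real case is correct. So is the zonal case when the two axes coincide, and we give a proof that avoids this step.

We solve the problem completely in the plane, and in higher dimension we prove results in which nothing is assumed about the partner. A function is \emph{essentially real} if it is a constant multiple of a real valued function. The \emph{Herglotz function} with density $g\in L^2(\S^{d-1})$ is
$$
Eg(x)=\int_{\S^{d-1}}e^{ix\cdot\xi}g(\xi)\,\mathrm{d}\sigma(\xi).
$$
We call $g$ \emph{admissible} if $g\in H^s(\S^{d-1})$ for some $s>1/2$ and $|g(\xi)|\neq|g(-\xi)|$ on a set of positive measure. The second condition holds as soon as the mean momentum $\int\xi|g(\xi)|^2\,\mathrm{d}\sigma$ is not zero, for instance when $g\neq0$ is supported in a hemisphere.

\medskip

\noindent{\bf Main Theorem.} {\sl Let $u,v$ be solutions of $(H)$ on a domain $\Omega\subset\R^d$ with $|u|=|v|$.

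\smallskip

{\rm (A)} Let $d=2$. Then $v\not\sim u$ if and only if, locally,
$$
u=A(y_1)B(y_2),\qquad v\sim A(y_1)\overline{B(y_2)},
$$
where $(y_1,y_2)$ are Cartesian, polar, parabolic or elliptic coordinates with no focus in $\Omega$ and neither $A$ nor $B$ is essentially real. Unless $u$ is a multiple of a plane wave, its partners form at most two equivalence classes.

\smallskip

{\rm (B)} For every $d$ and $\Omega$, the determined solutions contain a set that is open and dense for locally uniform convergence.

\smallskip

{\rm (C)} Let $u=Eg$ with $g$ admissible. Then there are a polynomial $p$ and an entire function $U$ such that $u=pU$ and $v\sim\bar pU$. Moreover, $u$ is determined if it is zonal and $d\geq3$, or if $\supp g$ is a convex spherical polytope in an open hemisphere.

\smallskip

{\rm (D)} Let $d=3$, $u=Eg$ with $g$ admissible, and $v\not\sim u$. Then

--- either, in cylindrical coordinates about some line and for some integer $m\geq1$,
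\begin{equation}\label{eq:vortex}
u=F(\varrho,z)\bigl(ae^{im\theta}+be^{-im\theta}\bigr),\qquad
v\sim F(\varrho,z)\bigl(\bar ae^{-im\theta}+\bar be^{im\theta}\bigr);
\end{equation}

--- or $u$ lies in a space of dimension at most $4$ that depends only on $p$, and $\supp g$ is the whole sphere or a closed hemisphere. The hemisphere does not occur when $g\in C^\infty$.}

\medskip

We call \eqref{eq:vortex} a \emph{vortex reversal}. By (D), it is the only non-trivial ambiguity for a beam in $\R^3$ whose density is smooth and supported in a closed hemisphere. The second alternative in (D) does occur: Example \ref{ex:tetra} gives a pair with tetrahedral symmetry. We do not list all pairs of this kind, and for $d\geq3$ the classification on an arbitrary domain remains open.

Individual ambiguities have been known for some time. Fields that share their intensity throughout space, and the role of their zeros, are discussed in the optics literature \cite{GSG,GRN}. Boscain, Le Balc'h and Sigalotti \cite{BLS} study eigenfunctions with the same modulus. They treat dimension one in general, and their examples include plane waves and the modes $J_n(r)e^{\pm in\theta}$. Pineau, Ramos and Taylor \cite{PRT} prove uniqueness for Schr\"odinger evolutions on the line, and disprove it in higher dimension by reversing a vortex. The contribution of (A), (C) and (D) is in the converse direction. Part (C) says that the zero flipping of one dimensional phase retrieval \cite{Wal} involves only a polynomial factor here.

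Section \ref{sec:prel} contains the asymptotics of Herglotz functions and the equations satisfied by two partners. Parts (B), (C) and (D) are proved in Section \ref{sec:high}, and part (A) in Section \ref{sec:plane}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $x\cdot y=\sum x_jy_j$ and $\partial_a=a\cdot\nabla$. The tensor of derivatives of order $k$ is $\nabla^ku$, its Hilbert--Schmidt norm is $|\nabla^ku|$, and $M:M'=\sum M_{jk}M'_{jk}$. If $F$ is a polynomial or an entire function, $\bar F$ is the one that agrees with the complex conjugate of $F$ on $\R^d$. Thus $\overline{Eg}=Eg^*$, where $g^*(\xi)=\overline{g(-\xi)}$. Solutions of $(H)$ are real analytic, so an identity between them that holds on an open set holds on $\Omega$.

\subsection{Spherical harmonics and Bessel functions}

Let $\hh_n$ be the space of homogeneous harmonic polynomials of degree $n$ and $N(n)$ its dimension. For $a\in\R^d\setminus\{0\}$, the map $\partial_a:\hh_n\to\hh_{n-1}$ is onto. Indeed, its kernel is the corresponding space in $d-1$ variables, which has dimension $N(n)-N(n-1)$.

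Put $\nu(n)=n+d/2-1$ and $\kappa=(d-1)/2$. A solution of $(H)$ on a ball centered at $0$ has an expansion
\begin{equation}\label{eq:exp}
u(r\omega)=(2\pi)^{d/2}r^{1-d/2}\sum_{n\geq0}i^nJ_{\nu(n)}(r)g_n(\omega),\qquad g_n\in\hh_n,
\end{equation}
in which the sum of the terms with $n\geq k$ is $O(r^k)$ as $r\to0$. We have $u=Eg$ exactly when $g=\sum g_n$ in $L^2$. Also, $g\in H^s$ means that $\sum(1+n)^{2s}\|g_n\|_2^2<\infty$.

We need the classical far field formula in a pointwise form.

\begin{lemma}\label{lem:far}
Let $g\in H^s(\S^{d-1})$, $s>1/2$. For almost every $\omega$, as $r\to+\infty$,
\begin{equation}\label{eq:far}
\Bigl(\frac r{2\pi}\Bigr)^{\kappa}Eg(r\omega)=e^{i(r-\kappa\pi/2)}g(\omega)+e^{-i(r-\kappa\pi/2)}g(-\omega)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
For almost every $\omega$ we have $\sum(1+n)^{2s}|g_n(\omega)|^2<\infty$, hence $\sum|g_n(\omega)|<\infty$, and $g(\pm\omega)=\sum(\pm1)^ng_n(\omega)$. For fixed $n$,
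$$
\sqrt r\,J_{\nu(n)}(r)=\sqrt{2/\pi}\,\cos\bigl(r-(n+\kappa)\pi/2\bigr)+o(1).
$$
The left side is bounded uniformly for $\nu(n)\leq r/2$, because $J_\nu(r)^2\leq\frac2\pi(r^2-\nu^2)^{-1/2}$ when $r>\nu\geq1/2$ \cite[\S13.74]{Wat}. By dominated convergence, the terms of \eqref{eq:exp} with $\nu(n)\leq r/2$ give the right side of \eqref{eq:far}.

The identities $J_0^2+2\sum_{n\geq1}J_n^2=1$ and $\sum_{n\geq0}(2n+1)J_{n+1/2}(r)^2=2r/\pi$ \cite[9.1.76, 10.1.50]{AS} show that $\sum_{\nu(n)>r/2}J_{\nu(n)}(r)^2\leq1$. By Cauchy--Schwarz, the other terms contribute at most $C\bigl(r\sum_{\nu(n)>r/2}|g_n(\omega)|^2\bigr)^{1/2}$, which tends to $0$.
\end{proof}

\subsection{The equations satisfied by two partners}

Let $v$ be a partner of $u\not\equiv0$. On a ball where $u$ has no zero, write
$$
u=e^{L+i(\alpha+\beta)},\qquad v=e^{L+i(\alpha-\beta)}
$$
with $L,\alpha,\beta$ real. Then $v\sim u$ if and only if $\alpha$ or $\beta$ is constant. Replacing $v$ by $\bar v$ exchanges $\alpha$ and $\beta$. Taking real and imaginary parts in $(H)$ gives the usual amplitude and phase equations for $u$ and $v$. Their sums and differences are
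\begin{gather}
\Delta L+|\nabla L|^2+1=|\nabla\alpha|^2+|\nabla\beta|^2,\label{eq:L}\\
\Delta\alpha+2\nabla L\cdot\nabla\alpha=0,\qquad\Delta\beta+2\nabla L\cdot\nabla\beta=0,\label{eq:div}\\
\nabla\alpha\cdot\nabla\beta=0.\label{eq:orth}
\end{gather}
Applying $\Delta$ to \eqref{eq:orth} and using \eqref{eq:div}, we also get
\begin{equation}\label{eq:boch}
\nabla^2\alpha:\nabla^2\beta=2\,\nabla^2L(\nabla\alpha,\nabla\beta).
\end{equation}

The next lemma is the reason why no hypothesis on $v$ is needed.

\begin{lemma}\label{lem:cont}
Let $v$ be a partner of $u$.
\begin{enumerate}
\item[(i)] If $u$ continues analytically along a path, so does $v$.
\item[(ii)] If $u=Eg$ with $g\in H^s$, $s\geq0$, then $v=Eh$ with $h\in H^s$, and $|Eg|=|Eh|$ on $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every solution satisfies $|\nabla u|^2=(1+\Delta/2)|u|^2$. Derivatives of solutions are solutions, so
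$$
|\nabla^kv|^2=(1+\Delta/2)^k|v|^2=|\nabla^ku|^2\qquad(k\geq0).
$$
Along the path, $|\nabla^ku|\leq Ck!\,\varepsilon^{-k}$ for some fixed $C,\varepsilon>0$. At each point of the path to which $v$ has been continued, its Taylor series therefore converges on a ball of radius $\varepsilon$. This proves (i).

In case (ii), $v$ thus extends to $\R^d$, and $|u|^2=|v|^2$ there. Let $h_n$ be the coefficients of $v$ in \eqref{eq:exp}. Integration over spheres gives
$$
\sum J_{\nu(n)}(r)^2\|g_n\|_2^2=\sum J_{\nu(n)}(r)^2\|h_n\|_2^2 .
$$
Comparing orders of vanishing at $r=0$, we find by induction that $\|h_n\|_2=\|g_n\|_2$ for all $n$.
\end{proof}

\section{Higher dimensions}\label{sec:high}

In the first three subsections $d\geq2$ is arbitrary, except that zonal functions are only considered for $d\geq3$.

\subsection{Real and zonal solutions}

A function is \emph{zonal} about a line, called its axis, if it is invariant under the rotations that fix this line pointwise.

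\begin{proposition}\label{prop:zonal}
An essentially real solution is determined. If $d\geq3$ and two partners are zonal about the same axis, which meets $\Omega$, then they are equivalent.
\end{proposition}

\begin{proof}
We may assume $u\not\equiv0$. If $u$ is essentially real, then $\nabla\alpha=-\nabla\beta$, and both vanish by \eqref{eq:orth}.

A zonal solution that vanishes on an interval of its axis is zero. Otherwise the first non-zero term of its Taylor series at a point of the interval would be a zonal harmonic vanishing at its pole, which is impossible. We may therefore work near a point of the axis where $u\neq0$. On the axis, $\nabla\alpha$ and $\nabla\beta$ are parallel to it, so by \eqref{eq:orth} one of them vanishes on an interval. Then $v-cu$ or $v-c\bar u$ vanishes on this interval for some $|c|=1$, hence everywhere.
\end{proof}

\subsection{Generic solutions}

Let $\mathcal J_n$ be the space of Taylor polynomials of order $n$, or $n$-jets, of solutions of $(H)$. By \eqref{eq:exp}, its real dimension is $2D_n$, where $D_n=N(0)+\dots+N(n)$, and each of its elements is the jet of a solution on $\R^d$.

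\begin{theorem}\label{th:generic}
There are closed semialgebraic sets $\mathcal E_n\subset\mathcal J_n$, depending only on $d$ and $n$, such that
$$
\dim\mathcal E_n\leq\bigl(\tfrac12+o(1)\bigr)\dim\mathcal J_n\qquad(n\to\infty)
$$
and such that a solution whose $n$-jet at some point lies outside $\mathcal E_n$ is determined.
\end{theorem}

Taking the $n$-jet at a fixed point is a continuous linear map onto $\mathcal J_n$, hence an open map. For large $n$, the preimage of $\mathcal E_n$ is thus closed and nowhere dense. This gives (B).

\begin{proof}
Let $Z_n$ be the set of triples $(L,\alpha,\beta)$ of real polynomials of degree at most $n$, without constant terms, such that $a=\nabla\alpha(0)$ and $b=\nabla\beta(0)$ are non-zero, \eqref{eq:orth} holds up to $O(|x|^n)$, and \eqref{eq:L}, \eqref{eq:div}, \eqref{eq:boch} hold up to $O(|x|^{n-1})$. This set is semialgebraic, and truncation maps $Z_n$ into $Z_{n-1}$.

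For $n\geq3$, two points of $Z_n$ with the same truncation differ by a triple $(\dot L,\dot\alpha,\dot\beta)$ of homogeneous polynomials of degree $n$. These are harmonic by \eqref{eq:L} and \eqref{eq:div}. By \eqref{eq:orth} and \eqref{eq:boch},
$$
\partial_a\dot\beta=-\partial_b\dot\alpha,\qquad
2\partial_a\partial_b\dot L=\nabla^2\dot\alpha:\nabla^2\beta(0)+\nabla^2\alpha(0):\nabla^2\dot\beta .
$$
Since $\partial_a:\hh_n\to\hh_{n-1}$ and $\partial_a\partial_b:\hh_n\to\hh_{n-2}$ are onto, such triples form a space of dimension $3N(n)-N(n-1)-N(n-2)$. As $D_n$ is a polynomial in $n$,
$$
\dim Z_n\leq3D_n-D_{n-1}-D_{n-2}+O(1)=(1+o(1))D_n .
$$

Let $\mathcal E_n$ be the closure of the set of those elements of $\mathcal J_n$ that are jets of $ce^{L+i(\alpha+\beta)}$ with $c\in\C$ and $(L,\alpha,\beta)\in Z_n$. Polynomial images and closures do not increase the dimension of a semialgebraic set, so $\dim\mathcal E_n\leq\dim Z_n+2$. If $u$ has a partner $v\not\sim u$, then $u$, $\nabla\alpha$ and $\nabla\beta$ are all non-zero on a dense subset of $\Omega$. The jet of $u$ belongs to $\mathcal E_n$ at these points, and by continuity at every point.
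\end{proof}

\subsection{Herglotz functions}

\begin{theorem}\label{th:flip}
Let $u=Eg$ with $g$ admissible and let $v$ be a partner of $u$. Then $u=pU$ and $v\sim\bar pU$ for some polynomial $p$ and some entire function $U$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:cont}, $v=Eh$ with $h\in H^s$. Translations of $u$ preserve admissibility, so we may assume $u(0)\neq0$.

Let $S$ be the set of $\omega$ such that $|g(\omega)|\neq|g(-\omega)|$ and \eqref{eq:far} holds for $g$ and $h$ at $\pm\omega$. It has positive measure. For a density $f$, write $[f]=(f(\omega),f(-\omega))$. If $\omega\in S$, then $[h]\neq0$ by \eqref{eq:far}, since $|u|=|v|$. The entries of $[h^*]$ have the same moduli as those of $[h]$, in the opposite order, so $[g]$ is not proportional to both vectors. After replacing $v$ by $\bar v$ if necessary, and $S$ by a subset of positive measure, we may assume that $[g]$ and $[h^*]$ are linearly independent for all $\omega\in S$. We will show that the meromorphic function
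$$
\Theta=v/u=\bar u/\bar v
$$
is rational.

\smallskip

\noindent{\bf Step 1.} \emph{For $\omega\in S$, the function $\tau\mapsto\Theta(\tau\omega)$ is rational.}

Choose $c_1,c_2$ with $c_1[g]+c_2[h^*]=(0,1)$ and let $G=c_1u+c_2\bar v$. Then $\Theta G=c_1v+c_2\bar u$ is a Herglotz function too. For $\operatorname{Im}\tau\geq0$, put
$$
\phi(\tau)=(1-i\tau)^\kappa e^{i\tau}G(\tau\omega),\qquad
\psi(\tau)=(1-i\tau)^\kappa e^{i\tau}(\Theta G)(\tau\omega).
$$
These functions are holomorphic and have polynomial growth, because $|e^{i\tau(1+\omega\cdot\xi)}|\leq1$. On the real axis $|\phi|=|\psi|$, and \eqref{eq:far} at $\omega$ and at $-\omega$ shows that $\phi(\tau)\to(2\pi)^\kappa$ as $\tau\to+\infty$ and as $\tau\to-\infty$.

By the Phragm\'en--Lindel\"of principle, $\phi$ and $\psi$ are bounded. Then $\phi$ is the Poisson integral of its boundary values, so it tends to $(2\pi)^\kappa$ as $|\tau|\to\infty$ in the closed half-plane. Hence $\Theta(\tau\omega)=\psi/\phi$ is bounded there for large $|\tau|$. The same argument with $-\omega$ covers the lower half-plane. A meromorphic function on $\C$ that is bounded near infinity is rational.

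\smallskip

\noindent{\bf Step 2.} \emph{The function $\Theta$ is rational.}

We use Kronecker's argument with Hankel matrices. Expand $\Theta=\sum\Theta_j$ in homogeneous polynomials near $0$. By Step 1, for each $\omega\in S$ there is an $n$ such that the columns of $(\Theta_{j+k}(\omega))_{j\geq0,\,0\leq k\leq n}$ are linearly dependent. One value of $n$ works on a set of positive measure. The maximal minors of this matrix are homogeneous polynomials, so they vanish identically. There are thus polynomials $q_0,\dots,q_n$, not all zero, with $\sum_kq_k\Theta_{j+k}=0$ for all $j\geq0$. It follows that
$$
\Bigl(\sum_{k=0}^nq_k(x)\tau^{n-k}\Bigr)\Theta(\tau x)
$$
is a polynomial in $(x,\tau)$. It remains to fix $\tau\neq0$ so that the first factor is not identically zero.

\smallskip

Now write $\Theta=q/p$ with $p,q$ coprime. Since $q\bar q=p\bar p$, we have $q=c\bar p$ with $|c|=1$. The function $U=u/p=v/q$ is holomorphic outside $\{p=q=0\}$. This set has codimension at least two in $\C^d$, so $U$ is entire.
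\end{proof}

For the applications, it is convenient to replace $\Theta$ by a real function.

\begin{lemma}\label{lem:t}
Let $u=Eg$ with $g$ admissible, and let $v\not\sim u$ be a partner. After replacing $v$ by an equivalent solution, $t=i(u-v)/(u+v)$ is a non-constant real rational function, and $w=u+v=Ef$ satisfies $\supp f=\supp g$ and
\begin{equation}\label{eq:X}
Xw:=2\nabla t\cdot\nabla w+(\Delta t)w=0.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $v=Eh$ and that $v/u$ is rational and non-constant. Along almost every ray, $v/u$ has a limit of modulus one, so $|h|=|g|$ almost everywhere by \eqref{eq:far}. For all but countably many $c$ with $|c|=1$, the function $g+ch$ is non-zero almost everywhere on $\{g\neq0\}$. Replace $v$ by such a $cv$. Then $t$ is real because $|v/u|=1$, and \eqref{eq:X} holds because $w$ and $tw$ both solve $(H)$.
\end{proof}

Call $\xi_0\in\supp g$ a \emph{vertex} if it maximizes $\xi\cdot\omega$ on $\supp g$ for all $\omega$ in some non-empty open set. The corners of a convex spherical polytope in an open hemisphere are vertices, so the next result completes the proof of (C).

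\begin{corollary}
Let $u=Eg$ with $g$ admissible. Then $u$ is determined if $\supp g$ has $d-1$ linearly independent vertices, or if $d\geq3$ and $u$ is zonal.
\end{corollary}

\begin{proof}
In the first case, suppose that $u$ is not determined. Clearing denominators in \eqref{eq:X} gives $b\cdot\nabla w+b_0w=0$, where $b\neq0$ is a polynomial vector field and $b_0$ is a polynomial of lower degree. Let $b^\sharp$ be the homogeneous part of $b$ of highest degree. By Fourier transformation, $f\,\mathrm{d}\sigma$ solves a differential equation on $\R^d$ whose principal symbol at $(\xi,\omega)$ is a non-zero constant times $b^\sharp(\omega)\cdot\xi$.

Holmgren's theorem \cite[Theorem 8.6.5]{Ho} states that the principal symbol of an equation with analytic coefficients vanishes at every exterior normal to the support of a distribution solution. Thus $b^\sharp(\omega)\cdot\xi=0$ whenever $\xi$ maximizes $\xi\cdot\omega$ on $\supp g$. It follows that $b^\sharp\cdot\xi_0\equiv0$ for each vertex $\xi_0$. Taking $\xi=\omega\in\supp g$, a set of positive measure, we also get $b^\sharp(\omega)\cdot\omega\equiv0$. Hence $b^\sharp=0$, a contradiction.

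In the second case, write $u=pU$ and $v\sim\bar pU$. The connected group $SO(d-1)$ permutes the countably many irreducible components of the zero set of $u$ in $\C^d$, so it preserves each of them. Hence $p\circ R$ is a constant multiple of $p$ for every rotation $R$ about the axis. Evaluating at a point of the axis where $u\neq0$ shows that $p\circ R=p$. So $v$ is zonal, and Proposition \ref{prop:zonal} applies.
\end{proof}

\subsection{Herglotz functions in dimension $3$}

If a solution $u$ has the form \eqref{eq:vortex}, then both $Fe^{im\theta}$ and $Fe^{-im\theta}$ solve $(H)$, since one is a Fourier component of $u$ and the other is its mirror image. So \eqref{eq:vortex} always defines a partner. It is inequivalent to $u$ exactly when $|a|\neq|b|$ and $F$ is not essentially real. We now prove (D).

\begin{theorem}\label{th:3d}
Let $d=3$, let $u=Eg$ with $g$ admissible, and let $v\not\sim u$ be a partner that is not a vortex reversal. Let $p$ be as in Theorem \ref{th:flip}. Then:
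\begin{enumerate}
\item[(i)] the entire functions $U$ for which $pU$ and $\bar pU$ solve $(H)$ form a space of dimension at most $4$;
\item[(ii)] $\supp g$ is $\S^2$ or a closed hemisphere;
\item[(iii)] if $g\in C^\infty$, then $\supp g=\S^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $v=c\bar pu/p$, $t$ and $w=Ef$ as in Lemma \ref{lem:t}. Write $t=P/Q$ with $P,Q$ real and coprime. Let $\K$ be the field of real rational functions on $\R^3$, and consider the quadratic forms $\eta\cdot\eta$ and $\nabla^2t(\eta,\eta)$ on the plane $T=\{\eta\in\K^3:\nabla t\cdot\eta=0\}$.

\smallskip

\noindent{\bf Step 1.} \emph{These two forms are not proportional.}

Suppose that they are. Near a regular point of $t$, the level surfaces are then totally umbilical. So, for each $\gamma$ in an interval, a piece of $\{t=\gamma\}$ lies in a plane or sphere $S_\gamma$, and $P-\gamma Q$ vanishes on the complexification of $S_\gamma$. Two of these complex surfaces can only meet within $\{P=Q=0\}$, a set that contains no surface and only finitely many irreducible curves.

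Assume that uncountably many $S_\gamma$ are spheres, and fix one of them. Each of the others is concentric with it or meets it in a complex conic that spans their radical plane. Only finitely many radical planes can occur, so uncountably many $S_\gamma$ belong to one pencil of spheres. A pencil contains at most two spheres of a given radius, so uncountably many radii occur. But $(t-\gamma)w$ is a non-zero solution on $\R^3$ that vanishes on $S_\gamma$. By \eqref{eq:exp}, the radius of $S_\gamma$ is a zero of some $J_{\nu(n)}$, and there are only countably many such zeros.

Hence uncountably many $S_\gamma$ are planes. By the same argument, infinitely many of them are parallel or contain a common line. In suitable cylindrical coordinates $(\varrho,\theta,z)$, they are given by $y=\text{const}$, where $y=z$ or $y=\theta$. A rational function that vanishes on infinitely many planes is zero. Applying this to the derivatives of $t$ tangent to the planes, we see that $t$ depends only on $y$.

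Now \eqref{eq:X} reads $2t'\partial_yw+t''w=0$, so locally $w=2F|t'|^{-1/2}$ with $\partial_yF=0$. Since $2u=(1-it)w$ and $2v=(1+it)w$,
$$
u=Fk(y),\qquad v=F\,\overline{k(y)},\qquad k=|t'|^{-1/2}(1-it).
$$
Separating variables in $(H)$ gives $k''=-\mu k$ for a constant $\mu$, and so $\partial_y^2u=-\mu u$ on $\R^3$. If $y=z$, then $(\xi_3^2-\mu)g=0$, which is impossible. So $y=\theta$, and periodicity shows that $\mu=m^2$ for an integer $m\geq0$ and that $u$ contains only the modes $e^{\pm im\theta}$. As $k$ is not constant, $m\geq1$. This gives \eqref{eq:vortex} locally, and globally by analyticity, contrary to our assumption.

\smallskip

\noindent{\bf Step 2.} \emph{Proof of (i).}

The form $\eta\cdot\eta$ has no non-trivial zero in $T$, so it is irreducible over $\K$. By Step 1, the two binary forms are coprime. Therefore
$$
\K[\eta]\big/\bigl(\nabla t\cdot\eta,\ \eta\cdot\eta,\ \nabla^2t(\eta,\eta)\bigr)
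$$
has dimension $4$ over $\K$. Choose a basis of four monomials, and let $M_1,\dots,M_4$ be the corresponding partial derivatives. Up to constants, the three generators of the ideal are the principal symbols of $X$, $\Delta+1$ and $[\Delta,X]$. By induction on the order, every differential operator with coefficients in $\K$ is congruent to a $\K$-linear combination of $M_1,\dots,M_4$ modulo the left ideal generated by $X$ and $\Delta+1$.

Choose a point at which none of the countably many coefficients obtained in this way from the partial derivatives has a pole. The Taylor series at this point of a solution $\phi$ of $(H)$ with $X\phi=0$ is determined by the four values $M_j\phi$. These solutions thus form a space of dimension at most $4$. The map $U\mapsto(p+c\bar p)U$ embeds the space in (i) into it.

\smallskip

\noindent{\bf Step 3.} \emph{An equation for the support function.}

Modulo the same ideal, the five operators $\partial_\omega^j$, $0\leq j\leq4$, are linearly dependent over the field of real rational functions on $\R^3\times\S^2$. So there are real polynomials $c_j(x,\omega)$, not all zero on $\R^3\times\S^2$, such that
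\begin{equation}\label{eq:ode}
\sum_{j=0}^4c_j(x,\omega)\,\partial_\omega^jw(x)=0\qquad(x\in\R^3,\ \omega\in\S^2).
\end{equation}
Write $c_j(x+\tau\omega,\omega)=\sum_lc_{jl}(x,\omega)\tau^l$. Let $n$ be the largest index for which some $c_{jn}$ is not identically zero on $\R^3\times\S^2$, and put
$$
\chi(x,\omega,\lambda)=\sum_{j=0}^4c_{jn}(x,\omega)(i\lambda)^j,\qquad
\ell(\omega)=\max_{\xi\in\supp g}\xi\cdot\omega .
$$
We claim that
\begin{equation}\label{eq:root}
\chi\bigl(x,\omega,\ell(\omega)\bigr)=0\qquad(x\in\R^3,\ \omega\in\S^2).
\end{equation}

Fix $\omega$, and let $\mu_x$ be the image of the measure $e^{ix\cdot\xi}f\,\mathrm{d}\sigma$ under $\xi\mapsto\xi\cdot\omega$. Then $w(x+\tau\omega)=\int e^{i\lambda\tau}\,\mathrm{d}\mu_x(\lambda)$, and \eqref{eq:ode} becomes
\begin{equation}\label{eq:dual}
\sum_{j,l}c_{jl}(x,\omega)(i\partial_\lambda)^l\bigl[(i\lambda)^j\mu_x\bigr]=0 .
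\end{equation}
This is an ordinary differential equation of order $n$ with leading coefficient $i^n\chi$. If \eqref{eq:root} fails at $x_0$, then $\chi\neq0$ for $x$ near $x_0$ and $\lambda$ in an open interval $I$ containing $\ell(\omega)$. Since $\mu_x$ vanishes to the right of $\ell(\omega)$, it vanishes on $I$. For $\varphi\in C_c(I)$, the Herglotz function with density $\varphi(\xi\cdot\omega)f(\xi)$ then vanishes near $x_0$, hence everywhere. So $f=0$ where $\xi\cdot\omega\in I$, which contradicts the definition of $\ell$. This proves \eqref{eq:root}.

We have $\ell=1$ on $\supp g$, a set of positive measure, so $\chi(x,\omega,1)\equiv0$. As $\chi$ is a real polynomial in $i\lambda$,
$$
\chi=(1-\lambda^2)(a_0+ia_1\lambda-a_2\lambda^2)
$$
with real polynomials $a_j(x,\omega)$, not all zero. Assume from now on that $O=\S^2\setminus\supp g$ is not empty. On $O$ we have $|\ell|<1$, so $a_1\ell=0$ and $a_0=a_2\ell^2$ there. Since $\ell>0$ near $\supp g$, we get $a_1\equiv0$, and then $a_2\not\equiv0$. Fixing $x_0$ with $a_2(x_0,\cdot)\not\equiv0$, we obtain
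\begin{equation}\label{eq:rat}
a_2(x_0,\omega)\,\ell(\omega)^2=a_0(x_0,\omega)\qquad(\omega\in O).
\end{equation}

\smallskip

\noindent{\bf Step 4.} \emph{Proof of (iii).}

If $g$ is smooth, so is $f$, by Lemma \ref{lem:cont}. Choose $\omega\in O$ with $\ell(\omega)\neq0$ and $a_2(x_0,\omega)\neq0$. For $x$ near $x_0$, the polynomial $\chi=a_2(1-\lambda^2)(\ell(\omega)^2-\lambda^2)$ has a simple zero at $\ell(\omega)$. The measure $\mu_x$ is a smooth function on $(-1,1)$, so it vanishes to infinite order at $\ell(\omega)$. By \eqref{eq:dual}, the vector $W=(\mu_x,\dots,\mu_x^{(n-1)})$ satisfies $|W'|\leq C|W|/|\lambda-\ell(\omega)|$ on an interval $I$ around $\ell(\omega)$ that does not depend on $x$. Gronwall's inequality gives $\mu_x=0$ on $I$; for $n=0$ this is immediate. This yields the same contradiction as in Step 3, so $O$ must be empty.

\smallskip

\noindent{\bf Step 5.} \emph{Proof of (ii).}

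Let $K$ be the convex hull of $\supp g$; it has non-empty interior. Consider a supporting plane, with outer unit normal $\omega_0$, that touches $K$ at a point of the open unit ball. It contains two distinct points $\xi,\xi'$ of $\supp g$, and $\omega_0\in O$. We claim that $\ell(\omega_0)=0$.

Choose a unit vector $e\perp\omega_0$ such that $e\cdot\xi\neq e\cdot\xi'$ and such that $a_2(x_0,\cdot)$ is not identically zero on the circle $\omega_\vartheta=\omega_0\cos\vartheta+e\sin\vartheta$. By \eqref{eq:rat}, $\ell(\omega_\vartheta)^2$ is meromorphic near $\vartheta=0$. It is also continuous, hence analytic. If $\ell(\omega_0)\neq0$, then $\ell(\omega_\vartheta)$ is differentiable at $0$. But it dominates $\xi\cdot\omega_\vartheta$ and $\xi'\cdot\omega_\vartheta$, with equality at $0$, so its derivative equals both $e\cdot\xi$ and $e\cdot\xi'$. This proves the claim.

All these supporting planes thus pass through the origin. Hence $K$ is the intersection of the closed unit ball with a closed convex cone $\Gamma\neq\R^3$. The origin is not an extreme point of $K$, so $\Gamma$ contains a line. Therefore $\Gamma$ is a half-space, or a wedge whose faces have non-parallel unit normals $e_1,e_2$. In the latter case, $\ell(\omega)^2=1-(\omega\cdot e_j)^2$ on an open subset of $O$ next to the $j$-th face. Then \eqref{eq:rat} forces $(\omega\cdot e_1)^2\equiv(\omega\cdot e_2)^2$, which is false. So $\Gamma$ is a half-space and $\supp g=K\cap\S^2$ is a closed hemisphere.
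\end{proof}

\begin{example}\label{ex:tetra}
Let $Y=x_1^2+e^{2\pi i/3}x_2^2+e^{4\pi i/3}x_3^2$. Its coefficients add up to zero, so $Y$ and $x_1x_2x_3Y$ are both harmonic. (For $x_1^2+x_2^2-2x_3^2$ this observation appears in \cite{MW}.) The density $g=(1+\xi_1\xi_2\xi_3)Y$ is admissible. With $h=(1+\xi_1\xi_2\xi_3)\bar Y$, formula \eqref{eq:exp} gives $u=Eg=YU$ and $v=Eh=\bar YU$, where
$$
U=(2\pi)^{3/2}\Bigl(-\frac{J_{5/2}(r)}{r^{5/2}}+ix_1x_2x_3\frac{J_{11/2}(r)}{r^{11/2}}\Bigr).
$$
So $|u|=|v|$ and $v\not\sim u$. In a vortex reversal, one of $v/u$ and $\bar v/u$ is rational and invariant under translations along the axis. Here $v/u=\bar Y/Y$ has no such invariance, since its indeterminacy set consists of the four lines $x_1^2=x_2^2=x_3^2$. The function $\bar v/u=\bar U/U$ is not rational, since it is non-constant and equals $1$ on infinitely many spheres. The second alternative of (D) therefore occurs.
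\end{example}

\section{The planar case}\label{sec:plane}

Write $z=x_1+ix_2$ and $\zeta=y_1+iy_2$. Up to a rigid motion, Cartesian, polar, parabolic and elliptic coordinates are given by $z=Z(\zeta)$, where $Z(\zeta)$ is respectively
$$
\zeta,\qquad e^\zeta,\qquad\zeta^2,\qquad a\cosh\zeta\quad(a>0).
$$
The first system has no \emph{focus}, the next two have the focus $0$, and the last has the foci $\pm a$. In each case $|Z'|^2=V_1(y_1)+V_2(y_2)$, this function being
$$
1,\qquad e^{2y_1},\qquad4y_1^2+4y_2^2,\qquad a^2(\sinh^2y_1+\sin^2y_2).
$$
If $\mu\in\R$ and
\begin{equation}\label{eq:sep}
A''+(V_1+\mu)A=0,\qquad B''+(V_2-\mu)B=0,
\end{equation}
then $A(y_1)B(y_2)$ and $A(y_1)\overline{B(y_2)}$ are partners. They are inequivalent exactly when neither $A$ nor $B$ is essentially real. Since $A$ and $B$ are analytic on $\R$, both solutions continue along every path that avoids the foci. The following converse proves (A).

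\begin{theorem}\label{th:plane}
Let $u\not\sim v$ be partners on a domain $\Omega\subset\R^2$. Near any point where $u\neq0$, we have $u=A(y_1)B(y_2)$ and $v\sim A(y_1)\overline{B(y_2)}$ in one of the four systems above, where $A,B$ satisfy \eqref{eq:sep} with $\mu\in\R$. No focus lies in $\Omega$. If $u$ has a partner that is equivalent to neither $u$ nor $v$, then $u$ is a multiple of a plane wave.
\end{theorem}

\begin{proof}
We use an analogue of the Hopf differential of a harmonic map. Let
$$
\Phi=\Phi_{u,v}=i\bigl(\partial_zu\,\partial_z\bar u-\partial_zv\,\partial_z\bar v\bigr).
$$
By $(H)$, $\partial_{\bar z}(\partial_zu\,\partial_z\bar u)=-\frac14\partial_z|u|^2$, so $\Phi$ is holomorphic on $\Omega$. Where $u\neq0$ we have $\Phi=4ie^{2L}\,\partial_z\alpha\,\partial_z\beta$. As $v\not\sim u$, it follows that $\Phi\not\equiv0$.

\smallskip

\noindent{\bf Step 1.} \emph{The variables separate.}

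Near a point where $u\Phi\neq0$, choose a conformal coordinate $\zeta=y_1+iy_2$ with $\mathrm{d}\zeta^2=\Phi\,\mathrm{d}z^2$. Then $4ie^{2L}\partial_\zeta\alpha\,\partial_\zeta\beta=1$. With subscripts for derivatives in $y_1$ and $y_2$, this means
$$
\alpha_1\beta_1=\alpha_2\beta_2,\qquad e^{2L}(\alpha_1\beta_2+\alpha_2\beta_1)=1 .
$$
By \eqref{eq:orth}, $\alpha_1\beta_1+\alpha_2\beta_2=0$, so both products vanish. By analyticity, and after replacing $v$ by $\bar v$ if necessary, we may assume $\beta_1\equiv0$. Then $\beta_2\neq0$, so $\alpha_2\equiv0$. Thus $\alpha=\alpha(y_1)$, $\beta=\beta(y_2)$ and $e^{2L}\alpha'\beta'=1$. In other words,
\begin{equation}\label{eq:AB}
u=AB,\quad v=A\bar B,\qquad A=|\alpha'|^{-1/2}e^{i\alpha},\quad B=|\beta'|^{-1/2}e^{i\beta}.
\end{equation}

\smallskip

\noindent{\bf Step 2.} \emph{Identification of the coordinates.}

This is the classical computation of the separable systems of $(H)$; compare \cite[Chapter 1]{Mi}. Regard $z$ as a function of $\zeta$. Then $(H)$ reads
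\begin{equation}\label{eq:sum}
A''/A+B''/B=-|z'|^2 .
\end{equation}
The same equation holds with $\bar B$, so both quotients are real. Applying $\partial_{y_1}\partial_{y_2}=i(\partial_\zeta^2-\partial_{\bar\zeta}^2)$ gives $z'''\overline{z'}=z'\overline{z'''}$. The holomorphic function $z'''/z'$ is thus real, hence equal to a constant $\lambda\in\R$. Integrating,
$$
z'^2=q(z),\qquad q(z)=\lambda z^2+c_1z+c_0 .
$$
So $q\Phi=1$ on an open set, and therefore on $\Omega$. In particular, neither $q$ nor $\Phi$ vanishes in $\Omega$.

If $\lambda=0$, then $z$ is a polynomial of degree $1$ or $2$ in $\zeta$. Otherwise $z=z_0+c_+e^{\sqrt\lambda\zeta}+c_-e^{-\sqrt\lambda\zeta}$. A substitution $\zeta\mapsto b\zeta+b'$ with $b^2\in\R\setminus\{0\}$ preserves the net of coordinate lines. Such a substitution and a rigid motion bring $z$ to one of the four forms $Z(\zeta)$, and the foci are the zeros of $q$. Finally, \eqref{eq:sum} gives \eqref{eq:sep} with $\mu$ real.

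\smallskip

\noindent{\bf Step 3.} \emph{Three inequivalent partners.}

Let $u,v,\tilde v$ be pairwise inequivalent partners. By Step 2, $\Phi_{u,v}=1/q_1$, $\Phi_{u,\tilde v}=1/q_2$ and $\Phi_{v,\tilde v}=1/q_3$ for polynomials of degree at most two, and
\begin{equation}\label{eq:three}
1/q_2-1/q_1=1/q_3 .
\end{equation}
For each $j$, two of the three solutions continue along every path that avoids the zeros of $q_j$. By Lemma \ref{lem:cont}, so does the third, and hence so do $1/q_1$, $1/q_2$ and $1/q_3$. The three polynomials therefore have the same zero set. If it is a single point and $\deg q_1\neq\deg q_2$, then the left side of \eqref{eq:three} vanishes somewhere, which is impossible. In all cases, then, $q_1=cq_2$ for a constant $c$.

Let $\zeta$ be the coordinate of Step 1 for the pair $(u,v)$. The coordinate for $(u,\tilde v)$ is $\sqrt c\,\zeta$. If $c$ were real, the two nets would coincide. The two factorizations of $u$ would then agree up to order and constants, and we would have $\tilde v\sim v$. So $c\notin\R$.

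Now $\log u$ is annihilated by $\partial_\zeta^2-\partial_{\bar\zeta}^2$ and by $\bar c\,\partial_\zeta^2-c\,\partial_{\bar\zeta}^2$, hence by $\partial_\zeta^2$ and by $\partial_{\bar\zeta}^2$. It is therefore a polynomial in $(y_1,y_2)$. By \eqref{eq:AB}, both $\alpha$ and $\log|\alpha'|$ are polynomials, so $\alpha'$ is constant. Likewise $\beta'$ is constant, and by \eqref{eq:sum} so is $z'$. Thus $u$ has constant modulus and affine phase.
\end{proof}

As a consequence, the planar statement of \cite{JPE} is valid for solutions that decay at infinity.

\begin{corollary}
A solution of $(H)$ on $\R^2$ that is not determined has the form $A(x_1)B(x_2)$ after a rotation. In particular, every solution on $\R^2$ that tends to zero at infinity, and so every planar Herglotz function, is determined.
\end{corollary}

\begin{proof}
Only Cartesian coordinates have no focus, which proves the first statement. In that case $A''=\gamma A$ for a real constant $\gamma$, and $A$ is not essentially real, so its real and imaginary parts span the space of solutions of this equation. These solutions do not all tend to zero at $+\infty$. Hence $u$ does not tend to zero at infinity.
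\end{proof}

\end{document}
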